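# The Capacity of Anonymous Communications with Non-Abelian Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $K$ transmitters must deliver a message over parallel noiseless links, in one round, with zero error and with its identity perfectly hidden from the receiver. Sun showed that the capacity is $1/K$, attained by uniform keys that sum to zero. We suppose instead that the only shared randomness consists of uniform keys from a nontrivial finite group $G$ whose ordered product is the identity. These keys have the same joint entropies as zero-sum keys of the same size.

For fixed $G$, unlimited keys and $K\to\infty$, we show that $K$ times the capacity tends to $\max_Q \log\kappa(Q)/\log|Q|$. Here $Q$ ranges over the nontrivial quotients of $G$, and $\kappa(Q)$ is the number of conjugacy classes. We also find the limit under every key budget, and for all $G$ and $K$ we determine the least key size within a factor of 5. For every $K$, the infimum of the capacity over all groups lies between $1/(K(K-1))$ and $4/(K(K+1))$. The converses cover all block lengths and all non-linear, randomized encoders.

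## 1 Introduction

Information theoretic anonymity is paid for with communication and with correlated randomness. Sun [1] determined both costs for $K$ transmitters with separate links to one receiver. The best rate is $1/K$. At this rate, each message bit requires $\rho=1$ bit of key per transmitter and $\eta=K-1$ bits in total. The optimal scheme is a form of Chaum's dining cryptographers protocol [2]: the keys sum to zero, everyone sends its key, and the desired transmitter adds its message.

These requirements concern only the entropies of the keys. We ask how far the bounds can be strengthened for other keys with the same entropies. The natural candidates are uniform elements of a finite group $G$, subject to $Z_1Z_2\cdots Z_K=e$.

For example, take $K=3$ and let the desired transmitter $\theta$ multiply its key on the left by $c\in G$. The product of the three signals is

$$
c\quad(\theta=1),\qquad Z_1cZ_1^{-1}\quad(\theta=2),\qquad (Z_1Z_2)\,c\,(Z_1Z_2)^{-1}\quad(\theta=3).
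$$

The receiver cannot tell which conjugation to undo, but it can read off the conjugacy class of $c$. The alternating group $\mathrm{Alt}(5)$ has 60 elements and 5 classes, so this gives a fraction $\log5/\log60\approx0.393$ of Sun's rate.

One might expect coding over many keys to recover the loss. We show that, for fixed $G$ and $K\to\infty$, it does not: sending conjugacy classes in quotients of $G$ is asymptotically optimal under every key budget. For fixed $K$ and large alternating groups, both the rate bound and the randomness bounds of [1] can be strengthened by a factor of order $K$. A second scheme shows that no group is worse than this. All results assume zero error and perfect anonymity, as in [1].

The closest earlier work is [1]. Zhao and Sun [3] studied restricted keys for secure summation, namely independent keys shared by subsets of users. Cerf, Massar and Schneider [4] bounded conversions between multipartite correlations using entropies. No bound that depends only on the joint entropies of the keys can give our converses, because it cannot distinguish $G$ from a cyclic group of the same order. Non-commutativity is a known obstacle to homomorphic secret sharing [5], and spectral methods have been used for two-party secure conversion of correlations [6]. We know of no earlier capacity result for anonymous communication with non-abelian keys. Borrowed techniques are credited where they are used.

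*Notation:* Logarithms are binary, $[a:b]=\{a,\dots,b\}$, and $X_S=(X_i)_{i\in S}$. The number of conjugacy classes of $G$ is $\kappa(G)$. Sums over $\sigma$ or $\tau$ run over inequivalent irreducible unitary representations, with dimensions $d_\sigma$ and characters $\chi_\sigma$. Matrices carry the Hilbert–Schmidt norm.

## 2 Problem Statement

Fix $K\ge2$ and a nontrivial finite group $G$. A *key sample* is a uniform element of

$$
\{(z_1,\dots,z_K)\in G^K: z_1z_2\cdots z_K=e\}.
$$

There are $n$ independent samples, and Transmitter $i$ holds their $i$-th entries $Z_i\in G^n$. The receiver holds no key. Any $K-1$ of the $Z_i$ are independent and uniform, so

$$
H(Z_S)=\min\{|S|,K-1\}\,n\log|G| .
$$

The law of the keys is invariant under cyclic shifts, and we read transmitter indices modulo $K$.

The desired transmitter $\theta$ holds a uniform message $W$, independent of the keys, with $H(W)=L>0$. It computes $X_\theta$ from $(W,Z_\theta)$. Every other transmitter computes $X_i$ from $Z_i$. All encoders may depend on $\theta$ and may use independent private randomness. This includes the encoders of [1], whose undesired messages act as private randomness.

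Each $X_i$ takes at most $2^N$ values. The receiver sees $Y=(X_1,\dots,X_K)$ and applies a fixed decoder $g$. We require:

- **[Correctness]** For every $\theta$, $g(Y)=W$ with probability one.
- **[Anonymity]** The distribution of $Y$ does not depend on $\theta$.

The rate and the randomness sizes are defined as in [1]:

$$
R=\frac{L}{KN},\qquad \rho=\frac{n\log|G|}{L},\qquad \eta=(K-1)\rho .
$$

Equal signal lengths lose no generality, since one can run all cyclic shifts of a scheme.

For a key budget $s\in(0,\infty]$, the capacity $C_K(G,s)$ is the supremum of $R$ over schemes with $n\le sN$. We write $C_K(G)=C_K(G,\infty)$. The least individual randomness size $\rho_K(G)$ is the infimum of $\rho$ over schemes of any rate.

## 3 Capacity of Anonymous Communications with Group Keys

With one variable $y_Q\ge0$ for each nontrivial quotient $Q$ of $G$, define

$$
\psi_G(s)=\max\Big\{\sum_Q y_Q\log\kappa(Q)\;:\;\sum_Q y_Q\log|Q|\le1,\ \ \sum_Q y_Q\le s\Big\}. \tag{1}
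$$

**Theorem 1.** *For all $K$ and $s$, we have $K\,C_K(G,s)\ge\psi_G(s)$. For fixed $G$,*

$$
\lim_{K\to\infty}K\,C_K(G,s)=\psi_G(s),
$$

*uniformly in $s\in(0,\infty]$. In particular,*

$$
\lim_{K\to\infty}K\,C_K(G)=\max_{Q\neq\{e\}}\frac{\log\kappa(Q)}{\log|Q|}.
$$

The last limit is less than 1 exactly when $G$ has no nontrivial abelian quotient. The next two theorems hold for every $K\ge2$.

**Theorem 2.** *Let $\gamma=\log\kappa(G)/\log|G|$. Then*

$$
\max\Big\{\gamma,\frac1{K-1}\Big\}\;\le\;\frac1{\rho_K(G)}\;\le\;\gamma+\frac{2(1-\gamma)}{\lfloor K/2\rfloor+1}.
$$

The two sides differ by a factor less than 5, and $\rho_K(G)\to1/\gamma$ as $K\to\infty$. For $K\ge4$, Sun's value $\rho_K(G)=1$ holds if and only if $G$ is abelian.

**Theorem 3.** *Every nontrivial finite group satisfies*

$$
C_K(G)\ge\frac1{K(K-1)},\qquad \rho_K(G)\le K-1 .
$$

*For the alternating groups,*

$$
\limsup_{m\to\infty}C_K(\mathrm{Alt}(m))\le\frac4{K(K+1)},\qquad
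\liminf_{m\to\infty}\rho_K(\mathrm{Alt}(m))\ge\frac{K+1}4 .
$$

Thus the worst groups have capacity $\Theta(1/K^2)$ even with unlimited keys. They need total randomness $\eta=\Theta(K^2)$ even with unlimited communication.

Section 4 gives the schemes. Section 5 proves a general converse, from which Section 6 derives the converses of the three theorems.

## 4 Proof of Theorems 1–3: Achievability

In both schemes, a transmitter only needs to know whether it is the desired one.

### 4.1 Sending a conjugacy class

The image of a key sample in a quotient $Q$ is a key sample $(z_1,\dots,z_K)$ over $Q$. Let the message be a conjugacy class $w$ of $Q$. The desired transmitter draws $c$ uniformly from $w$ and sends $cz_\theta$. Every other transmitter sends $z_i$. Then

$$
X_1\cdots X_K=(z_1\cdots z_{\theta-1})\,c\,(z_1\cdots z_{\theta-1})^{-1}\in w,
$$

which proves correctness. For each $\theta$, the map $(z,c)\mapsto Y$ is a bijection onto $\{x\in Q^K:x_1\cdots x_K\in w\}$. Given $w$, the received tuple is therefore uniform on this set, which proves anonymity.

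Now let $(y_Q)$ be optimal in (1), and use $\lfloor Ny_Q\rfloor$ samples with each quotient $Q$. Letting $N\to\infty$ gives $KC_K(G,s)\ge\psi_G(s)$. Using only $Q=G$ gives $1/\rho_K(G)\ge\gamma$.

*Remark (Private randomness):* An unused key sample can supply a uniform element by which to conjugate a fixed member of $w$. With unlimited keys, deterministic encoders therefore attain the same rate.

### 4.2 Sending a group element

This scheme adapts the randomization of group products of Kilian [7] and Feige, Kilian and Naor [8]. Let $W\in G$ and $n=K-1$. In sample $j$, put

$$
a_j=Z_j(j),\qquad b_j=Z_{j+1}(j),\qquad o_j=Z_{j+2}(j)\cdots Z_K(j)\,Z_1(j)\cdots Z_{j-1}(j).
$$

Then $b_jo_ja_j=e$. Set $a_K=b_0=e$, $W_\theta=W$, and $W_i=e$ for $i\ne\theta$.

Transmitter $i$ sends $M_i=a_iW_ib_{i-1}$, together with all of its key entries other than $a_i$ and $b_{i-1}$. The receiver then knows every $o_j$, and computes

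$$
M_K\,o_{K-1}\,M_{K-1}\cdots o_1\,M_1=W_K\cdots W_1=W. \tag{2}
$$

For anonymity, condition on $W$ and on the entries sent in the clear. Then $a_1,\dots,a_{K-1}$ are independent and uniform, and $a_j$ determines $b_j$. So $M_1,\dots,M_{K-1}$ are independent and uniform for every $\theta$, and (2) determines $M_K$.

Each transmitter sends at most $K-1$ group elements. The scheme therefore attains $R=1/(K(K-1))$ and $\rho=K-1$.

## 5 Proof of Theorems 1–3: A General Converse

For a function $f$ from $G$ to a finite-dimensional complex Hilbert space, and $x$ uniform on $G$, put

$$
q_\sigma(f)=\frac1{d_\sigma}\big\|\mathbb E_x\,f(x)\otimes\sigma(x)\big\|^2,\qquad \|f\|_p=(\mathbb E_x\|f(x)\|^p)^{1/p}.
$$

The triangle inequality and Parseval's identity give

$$
q_\sigma(f)\le\|f\|_1^2,\qquad \sum_\sigma d_\sigma^2\,q_\sigma(f)=\|f\|_2^2. \tag{3}
$$

Let $t\ge1$ be an integer and let $0\le\lambda\le t$. We call $(t,\lambda,B)$ *admissible for $G$* if every such $f$ satisfies

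$$
\sum_\sigma q_\sigma(f)^t\le B\,\|f\|_p^{2t},\qquad\text{where }\ \frac1p=1-\frac{\lambda}{2t}. \tag{4}
$$

This condition involves only one copy of $G$.

**Proposition 1.** *Every scheme satisfies $\Delta:=\min\{N,n\log|G|\}-L\ge0$. If $(t,\lambda,B)$ is admissible for $G$ and $h=\lfloor (K-2)/(2t)\rfloor\ge1$, then*

$$
L\le\lambda N+n\log B+\frac{2\Delta}{h}. \tag{5}
$$

### 5.1 Illustration for forwarding schemes when $K=4$

Suppose that undesired transmitters simply forward their keys, and let $(x_0,x_1,x_2,x_3)$ be a possible received tuple. By anonymity it is possible under both $\theta=0$ and $\theta=2$. Hence two operations keep it possible and preserve the decoded message:

- changing $x_1,x_2,x_3$ while fixing the product $x_1x_2x_3$;
- changing $x_3,x_0,x_1$ while fixing the product $x_3x_0x_1$.

Put $y=x_0x_1x_2x_3$. For any $a$, the first operation leads to $(x_0,a,e,a^{-1}x_0^{-1}y)$. The second then leads to $((x_0a)^{-1}y(x_0a),e,e,e)$. So the message depends only on the class of $y$.

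General encoders can defeat this argument by withholding parts of their keys, as in Section 4.2. The proof below shows that the total gain from doing so, summed around the cycle, is at most $2\Delta$.

### 5.2 Proof for arbitrary schemes and arbitrary $K$

Let $\ell=\lfloor K/2\rfloor$. Draw $Y$ from its distribution and put $W=g(Y)$. Given $Y$, draw two key tuples independently:

- $U=(U_i)$ from the conditional law of the keys when $\theta=0$;
- $V=(V_i)$ from the conditional law of the keys when $\theta=\ell$.

By correctness and anonymity, $(W,Y,U)$ is distributed as an execution with $\theta=0$, and $(W,Y,V)$ as one with $\theta=\ell$.

Put $T_i=(U_i,V_i)\in G^n\times G^n$. The product of the $T_i$ around the cycle is the identity. So the ordered product over an arc is the inverse of the ordered product over the complementary arc.

**Lemma 1.** *Let $A$ be an arc that contains $0$ and not $\ell$. Then $W$ is a function of the ordered product of the $T_i$ over $A$.*

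*Proof:* Take two outcomes $(x,u,v)$ and $(x',u',v')$ of $(Y,U,V)$ that have positive probability and the same product over $A$. Let $x''=(x_A,x'_{A^c})$.

The tuple $(u_A,u'_{A^c})$ is a valid key tuple. Run the scheme on it with $\theta=0$ and message $g(x)$. The encoders in $A$ can output $x_A$. Those outside $A$ do not see the message and can output $x'_{A^c}$. Thus $x''$ has positive probability, and $g(x'')=g(x)$.

The same argument with keys $(v_A,v'_{A^c})$, $\theta=\ell$ and message $g(x')$ gives $g(x'')=g(x')$. ∎

Next we compare the $T_i$ with independent variables. Define

$$
\pi_i(u,v)=\sum_x\Pr(X_i=x)\Pr(U_i=u\mid X_i=x)\Pr(V_i=v\mid X_i=x). \tag{6}
$$

For a set $S$ of transmitters, let

$$
c(S)=-\sum_{i\in S}\mathbb E\log\pi_i(T_i),\qquad D(S)=c(S)-H(T_S).
$$

Then $D(S)$ is the divergence of the law of $T_S$ from $\prod_{i\in S}\pi_i$. It is nonnegative and nondecreasing in $S$.

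**Lemma 2.** *If $0\notin S$ or $\ell\notin S$, then $D(S)\le\Delta$. In particular $\Delta\ge0$.*

*Proof:* By symmetry and monotonicity, take $S=\{\ell\}^c$. Any $K-1$ keys are independent, and only one encoder sees $W$. So the pairs $(X_i,U_i)$, $i\in S$, are independent, and so are the pairs $(X_i,V_i)$, $i\in S$.

Hence $\prod_{i\in S}\pi_i$ is the $(u_S,v_S)$-marginal of $\Pr(x_S)\Pr(u_S|x_S)\Pr(v_S|x_S)$. Data processing gives

$$
D(S)\le I(U_S;V_S\mid X_S)\le I(X_\ell;V_S\mid X_S)=I(X_\ell;V_\ell\mid X_S). \tag{7}
$$

The second step uses the independence of $U$ and $V$ given $Y$. The third holds because $V_S$ determines $V_\ell$, and $X_\ell$ is independent of $(V_S,X_S)$ given $V_\ell$.

We bound (7) in two ways. First, $W$ is a function of $Y$ and is independent of $(V_\ell,X_S)$. So $H(X_\ell\mid V_\ell,X_S)\ge L$, and (7) is at most $N-L$.

Second, $(W,X_\ell)-V_\ell-X_S$ is a Markov chain. Also $X_\ell$ is independent of $W$, as the execution with $\theta=0$ shows. Therefore

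$$
I(V_\ell;X_S)\ge I(W;X_S\mid X_\ell)=H(W\mid X_\ell)=L,
$$

and (7) is at most $H(V_\ell\mid X_S)\le n\log|G|-L$. ∎

Now assume $h\ge1$. Consider the nested arcs $A_j=[-jt:jt]$ for $j\in[0:h]$, none of which contains $\ell$. Let $P_j=T_{-jt}\cdots T_{jt}$.

For $j\ge1$, the set $E_j=A_j\setminus A_{j-1}$ consists of $t$ transmitters on each side of $A_{j-1}$. For a value $r$ of $T_{E_j}$, let $\alpha(r)$ and $\beta(r)$ be the ordered products on the left and on the right. Then

$$
P_j=\alpha(T_{E_j})\,P_{j-1}\,\beta(T_{E_j}).
$$

With $r,\tilde r$ drawn independently from $\mu=\prod_{i\in E_j}\pi_i$, define

$$
\Lambda_j=\mathbb E_{r,\tilde r}\ \#\{z\in G^n\times G^n:\ \alpha(r)z\beta(r)=\alpha(\tilde r)z\beta(\tilde r)\}.
$$

**Lemma 3.** $\displaystyle hL\le\sum_{j=1}^h\log\Lambda_j+2\Delta.$

*Proof:* Fix $j$, and write $P=P_{j-1}$, $P'=P_j$ and $F=T_{E_j}$. Following the copy technique of Zhang and Yeung [9], let $\tilde F$ be a conditionally independent copy of $F$ given $(P,P')$. Given $F$, each of $P,P'$ determines the other. Hence

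$$
\begin{aligned}
H(P,F,\tilde F)&=H(P,P')+2H(F\mid P,P')\\
&=H(P,F)+H(P',F)-H(P,P')\\
&=I(P;P')+H(F\mid P)+H(F\mid P').
\end{aligned}
$$

We always have $\alpha(F)P\beta(F)=\alpha(\tilde F)P\beta(\tilde F)$. So Jensen's inequality gives

$$
H(P,F,\tilde F)-2c(E_j)=\mathbb E\log\frac{\mu(F)\mu(\tilde F)}{\Pr(P,F,\tilde F)}\le\log\Lambda_j .
$$

By Lemma 1, $W$ is a function of $P$ and also of $P'$, so $L\le I(P;P')$. Thus

$$
L\le\log\Lambda_j+\big[c(E_j)-H(F\mid P)\big]+\big[c(E_j)-H(F\mid P')\big].
$$

Since $P$ is a function of $T_{A_{j-1}}$, the first bracket is at most $D(A_j)-D(A_{j-1})$. Since $P'$ is a function of $T_{A_j^c}$, the second is at most $D(A_{j-1}^c)-D(A_j^c)$. Summed over $j$, the brackets total at most $D(A_h)+D(A_0^c)$, which is at most $2\Delta$ by Lemma 2. ∎

To bound $\Lambda_j$ we need (4) on $G^n$. This follows by the usual Minkowski argument, as in [10].

**Lemma 4.** *If $(t,\lambda,B)$ is admissible for $G$, then $(t,\lambda,B^n)$ is admissible for $G^n$.*

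*Proof:* We use induction on $n$. For $f$ on $G\times G^{n-1}$ and a representation $\tau$ of $G^{n-1}$, put

$$
f_\tau(x)=d_\tau^{-1/2}\,\mathbb E_y f(x,y)\otimes\tau(y).
$$

Then $q_{\sigma\otimes\tau}(f)=q_\sigma(f_\tau)$ and $\|f_\tau(x)\|^2=q_\tau(f(x,\cdot))$. Therefore

$$
\begin{aligned}
\sum_{\sigma,\tau}q_{\sigma\otimes\tau}(f)^t
&\le B\sum_\tau\big(\mathbb E_x\|f_\tau(x)\|^p\big)^{2t/p}\\
&\le B\Big(\mathbb E_x\Big(\sum_\tau\|f_\tau(x)\|^{2t}\Big)^{p/(2t)}\Big)^{2t/p}
\le B^n\|f\|_p^{2t}.
\end{aligned}
$$

The middle step is the triangle inequality for the $(2t/p)$-norm, which applies because $p\le2\le2t$. ∎

**Lemma 5.** *If $(t,\lambda,B)$ is admissible for $G$, then $\Lambda_j\le B^n2^{\lambda N}$.*

*Proof:* We first turn the collision count into a statement about conjugacy classes, as Gowers and Viola [11] do for interleaved products. Write $\alpha=\alpha(r)$, $\tilde\alpha=\alpha(\tilde r)$, and similarly for $\beta$. The equation defining $\Lambda_j$ is $z^{-1}(\tilde\alpha^{-1}\alpha)z=\tilde\beta\beta^{-1}$. By column orthogonality of characters, it has

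$$
\sum_{\sigma,\tau}\chi_{\sigma\otimes\tau}(\tilde\alpha^{-1}\alpha)\,\overline{\chi_{\sigma\otimes\tau}(\tilde\beta\beta^{-1})}
$$

solutions, where $\sigma,\tau$ are representations of $G^n$. Define

$$
a_i(\sigma,\tau)=\big\|\mathbb E_{(u,v)\sim\pi_i}\,\sigma(u)\otimes\tau(v)\big\|^2 .
$$

Independence under $\mu$ and submultiplicativity of the norm give

$$
\Lambda_j=\sum_{\sigma,\tau}\|\mathbb E(\sigma\otimes\tau)(\alpha)\|^2\,\|\mathbb E(\sigma\otimes\tau)(\beta)\|^2
\le\sum_{\sigma,\tau}\prod_{i\in E_j}a_i(\sigma,\tau). \tag{8}
$$

Next we eliminate $\tau$. Fix $i$ and $\sigma$. Let $(x,u,v)$ and $(\tilde x,\tilde u,\tilde v)$ be independent triples, each distributed as the summand of (6). In each triple $u$ and $v$ are uniform, and they are independent given $x$.

Let $\phi_x$ be the density of $u$ given $x$ with respect to the uniform law, and let $\Sigma_x=\mathbb E[\sigma(u)\mid x]$. Then

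$$
a_i(\sigma,\tau)=\mathbb E\big[\chi_\sigma(\tilde u^{-1}u)\,\chi_\tau(\tilde v^{-1}v)\big]
=\mathbb E\big[\operatorname{tr}(\Sigma_{\tilde x}^*\Sigma_x)\,\chi_\tau(\tilde v^{-1}v)\big].
$$

The variables $\chi_\tau(\tilde v^{-1}v)$ are orthonormal. Applying Bessel's inequality, Jensen's inequality and Schur orthogonality in turn,

$$
\sum_\tau a_i(\sigma,\tau)^2
\le\mathbb E|\operatorname{tr}(\Sigma_{\tilde x}^*\Sigma_x)|^2
\le\mathbb E|\operatorname{tr}(\sigma(\tilde u)^*\Sigma_x)|^2
=\frac{\mathbb E\|\Sigma_x\|^2}{d_\sigma}=:b_i(\sigma).
$$

Note that $b_i(\sigma)=\mathbb E\,q_\sigma(\phi_x)$. The product in (8) has $2t\ge2$ factors, so its sum over $\tau$ is at most the product of their Euclidean norms. With the AM–GM inequality, this gives

$$
\Lambda_j\le\sum_\sigma\prod_{i\in E_j}b_i(\sigma)^{1/2}\le\max_{i\in E_j}\sum_\sigma b_i(\sigma)^t. \tag{9}
$$

Finally, $\|\phi_x\|_1=1$ and $\phi_x\le1/\Pr(x)$, so $\|\phi_x\|_p^2\le\Pr(x)^{-\lambda/t}$. By Minkowski's inequality and Lemma 4,

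$$
\Big(\sum_\sigma b_i(\sigma)^t\Big)^{1/t}
\le\mathbb E\Big(\sum_\sigma q_\sigma(\phi_x)^t\Big)^{1/t}
\le B^{n/t}\,\mathbb E\big[\Pr(x)^{-\lambda/t}\big]
\le B^{n/t}\,2^{\lambda N/t}.
$$

The last step uses $\lambda\le t$ and $\mathbb E[1/\Pr(x)]\le2^N$. Substituting into (9) proves the lemma. ∎

Lemmas 2, 3 and 5 prove Proposition 1.

## 6 Proof of Theorems 1–3: Converse on Rate and Randomness

It remains to find admissible triples. For $K\le3$, the converses of Theorems 2 and 3 follow from $\Delta\ge0$. We therefore assume $K\ge4$.

### 6.1 Proof for a fixed group and large $K$ (Theorem 1)

Define $B(\lambda)=\max_Q\kappa(Q)/|Q|^\lambda$. The maximum now includes the trivial quotient, so $B(\lambda)\ge1$.

**Lemma 6.** *For every $G$ and $\varepsilon\in(0,1]$ there is $t\ge2$ such that $(t,\lambda+\varepsilon,B(\lambda))$ is admissible for all $\lambda\in[0,1]$.*

*Proof:* The values of $f$ span at most $|G|$ dimensions. So we may assume that $f$ maps into $\mathbb C^{|G|}$ and that $\|f\|_1=1$. Then $\nu(x)=\|f(x)\|/|G|$ is a probability distribution. Put

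$$
\delta=\log|G|-H(\nu),\qquad v=\|f\|_2^2-1=|G|\sum_x\big(\nu(x)-1/|G|\big)^2 .
$$

Jensen's inequality gives $\|f\|_p^p=\sum_x\nu(x)\|f(x)\|^{p-1}\ge2^{(p-1)\delta}$. Since $2t(1-1/p)=\lambda+\varepsilon$, it suffices to prove

$$
\sum_\sigma q_\sigma(f)^t\le B(\lambda)\,2^{(\lambda+\varepsilon)\delta}. \tag{10}
$$

*Case 1: $v\le1/2$.* By (3), the numbers $q_\sigma(f)$ lie in $[0,1]$ and sum to at most $1+v$. By convexity, the left side of (10) is at most $1+v^t\le1+2^{1-t}v$. Pinsker's inequality gives $\delta\ln2\ge v/(2|G|)$, so the right side is at least $1+\varepsilon v/(2|G|)$. Hence (10) holds once $2^{1-t}\le\varepsilon/(2|G|)$.

*Case 2: $v\ge1/2$.* Here $\delta>0$. For fixed $f$, the left side of (10) decreases to $|\mathcal R|$ as $t\to\infty$, where $\mathcal R=\{\sigma:q_\sigma(f)=1\}$. We claim that

$$
|\mathcal R|\le B(\lambda)2^{\lambda\delta}. \tag{11}
$$

Suppose that $\mathcal R$ is nonempty. Let $J$ be the set of $z\in G$ that act as one common scalar $\omega(z)$ in all $\sigma\in\mathcal R$. This is a normal subgroup.

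For $\sigma\in\mathcal R$, the triangle inequality in (3) is tight. So $(f(x)/\|f(x)\|)\otimes\sigma(x)$ is constant on the support of $f$. For $x,y$ in the support, $\sigma(y^{-1}x)$ is therefore a scalar determined by $f$ alone. The support thus lies in one coset of $J$, and $\delta\ge\log|G/J|$.

For $\sigma\in\mathcal R$, the character $\chi_\sigma$ is a class function with $\chi_\sigma(xz)=\omega(z)\chi_\sigma(x)$ for all $z\in J$. A function with these properties is determined by one value above each conjugacy class of $G/J$. Characters are linearly independent, so

$$
|\mathcal R|\le\kappa(G/J)\le B(\lambda)|G/J|^\lambda .
$$

This proves (11).

The pairs $(f,\lambda)$ of Case 2 form a compact set. The subsets on which (10) holds strictly are relatively open and increase with $t$. They cover the set, by (11) and $\delta>0$. So one of them is the whole set, and every sufficiently large $t$ works in both cases. ∎

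Linear programming duality, applied to (1) with finite $s$, gives

$$
\psi_G(s)=\min_{\lambda\ge0}\{\lambda+s\log B(\lambda)\}.
$$

Since $B(1)=1$, the minimum is attained in $[0,1]$. Given a scheme, choose $\lambda$ optimal for the budget $n/N$. Proposition 1 and Lemma 6 give, for $K\ge2t+2$,

$$
KR=\frac LN\le\psi_G(n/N)+\varepsilon+\frac{2}{\lfloor(K-2)/(2t)\rfloor}.
$$

Here $t$ depends only on $G$ and $\varepsilon$, and $\psi_G$ is nondecreasing. Letting $K\to\infty$ and then $\varepsilon\to0$ proves Theorem 1, uniformly in $s$. ∎

### 6.2 Proof for the randomness size (Theorem 2)

The group $G$ has $\kappa(G)$ irreducible representations, so $(1,0,\kappa(G))$ is admissible by (3). With $h=\lfloor K/2\rfloor-1$, inequality (5) gives

$$
(h+2)L\le n\big(h\log\kappa(G)+2\log|G|\big).
$$

Dividing by $(h+2)\,n\log|G|$ proves Theorem 2. ∎

### 6.3 Proof for the alternating groups (Theorem 3)

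We use four known facts. In the first two, $f$ is real-valued, $1<p\le2$ and $1/p+1/p'=1$.

1. *Hausdorff–Young inequality* [12]: $\sum_\sigma d_\sigma^2\,q_\sigma(f)^{p'/2}\le\|f\|_p^{p'}$. This form interpolates between the two statements in (3).
2. *Convexity inequality* [13]: $(\mathbb Ef)^2+(p-1)\|f-\mathbb Ef\|_p^2\le\|f\|_p^2$.
3. *Frobenius' formula:* $\xi(z)=\sum_\sigma\chi_\sigma(z)/d_\sigma$ equals $|G|^{-1}\#\{(a,b):aba^{-1}b^{-1}=z\}$. In particular $\xi\ge0$.
4. *Liebeck and Shalev* [14]: for fixed $r>0$, the sum of $d_\sigma^{-r}$ over the nontrivial irreducible representations of $\mathrm{Alt}(m)$ tends to $0$ as $m\to\infty$.

**Lemma 7.** *For every $\lambda\in(0,1)$, the triple $(1,\lambda,1)$ is admissible for $\mathrm{Alt}(m)$ when $m$ is large enough.*

*Proof:* Here $p'=2/\lambda$. We have

$$
\sum_\sigma q_\sigma(f)=\mathbb E_{x,y}\,\langle f(x),f(y)\rangle\,\xi(y^{-1}x).
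$$

By Fact 3, replacing $f(x)$ by $\|f(x)\|$ cannot decrease this sum. So we may take $f$ real-valued.

Put $f_0=f-\mathbb Ef$. The trivial representation contributes $(\mathbb Ef)^2$. For every other $\sigma$ we have $q_\sigma(f)=q_\sigma(f_0)$, and Hölder's inequality gives

$$
\sum_{\sigma\ne1}q_\sigma(f_0)\le
\Big(\sum_\sigma d_\sigma^2\,q_\sigma(f_0)^{1/\lambda}\Big)^{\lambda}
\Big(\sum_{\sigma\ne1}d_\sigma^{-2\lambda/(1-\lambda)}\Big)^{1-\lambda}.
$$

The first factor is at most $\|f_0\|_p^2$ by Fact 1. The second is at most $p-1$ for large $m$, by Fact 4. Fact 2 now gives (4). ∎

Take $h=\lfloor K/2\rfloor-1$ in (5). For large $m$, every scheme satisfies $(h+2)L\le(h\lambda+2)N$, however many keys it uses. Letting $m\to\infty$ and then $\lambda\to0$ gives

$$
\limsup_{m\to\infty}C_K(\mathrm{Alt}(m))\le\frac{2}{K(\lfloor K/2\rfloor+1)}\le\frac4{K(K+1)}.
$$

For the randomness bound, there are at most $2^{m-1}$ cycle types, and each gives at most two classes of $\mathrm{Alt}(m)$. So $\gamma\le m/\log(m!/2)\to0$, and Theorem 2 completes the proof of Theorem 3. ∎

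## 7 Conclusion

The joint entropies of the keys do not determine the capacity of anonymous communications. For group keys and many transmitters, the tradeoff between rate and randomness is set by the orders and class numbers of the quotients of the group. For the worst groups, the communication and randomness costs of [1] both grow by a factor $\Theta(K)$.

Two questions remain open. We have not determined the exact capacity for fixed $K$ and general $G$, and Theorem 3 leaves a gap of a factor less than 4. Also, Lemma 1 relies on zero-error decoding, and we do not know whether the converses persist when a vanishing error probability is allowed.
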